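# A short construction of ill-behaved central paths in convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert, Gonzaga and Karas showed that a convex $C^\infty$ objective on a half-plane can have a central path shaped like an antenna, with infinitely many branches of equal length, or like a smooth zig-zag of infinite variation. We derive both examples from one explicit formula, valid on the whole plane. Convexity is proved by completing a square, and the path is found by solving one linear equation.

**Key words.** Central path – Convex optimization – Barrier function – Counterexample

*Mathematics Subject Classification:* 90C25, 90C51

## 1. Introduction

A barrier method replaces a constrained problem by a family of unconstrained ones, whose minimizers form the central path (see Fiacco and McCormick [6]). In linear programming this path is a smooth curve ending at a solution (Megiddo [10]). Monteiro and Zhou [11] proved that, under mild assumptions, it also converges for convex problems with analytic data.

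Gilbert, Gonzaga and Karas [7] discovered that $C^\infty$ data are not enough. Their main result provides two convex $C^\infty$ objectives on the half-plane $y\ge0$. The first has an *antenna* for its central path: a vertical line with a horizontal branch of length 2 at each height $2^{-k}$. The second has a *zig-zag*: a $C^\infty$ curve that crosses the strip $|x|\le1$ between any two consecutive heights $2^{-k}$. The proof glues infinitely many convex functions by smoothed maxima, and bounds the derivatives of every order as the seams accumulate. It takes sixteen lemmas, one of them an extension theorem of Whitney, and a last modification to pass from a rectangle to the plane.

Bolte and Pauwels [4] later developed a general method for such counterexamples, based on interpolating nested convex sets by sublevel sets. It gives, among other things, a nonconvergent central path for a specially constructed Legendre function. Daniilidis, Haddou and Ley [5] used rotating ellipses to produce spiralling gradient curves. Both constructions have an arbitrary but finite order of smoothness. Closer to our method is an example from the study of marginal functions (Kiselman [9], Ancona [3]). Kiselman writes down a polynomial, convex on a strip, whose partial minimizers can be read from the formula and form a cusp [9, Example 3.2]; see also [8, Section 2.2].

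In this paper we reprove the main result of [7] without any gluing. We describe the desired path by an equation $u(y)x=v(y)$ and take the square of its residual. After truncating $x$, we make this square convex by adding a function of $x$ and a function of $y$, neither of which moves the path. This works for all $C^\infty$ functions with $|v|\le|u|\le1$, and the convexity estimate involves only two derivatives.

The model problem, the two shapes and the use of a flat convex function of $y$ as a base come from [7]. Damping an oscillation by a flat exponential is classical (see, e.g., [1]), and so is convexifying by separable terms (see, e.g., [2]). Our contribution is the observation that, for these squares, no correction in $x$ is needed on the strip containing the path.

Section 2 fixes the setting. The proof occupies Sections 3 and 4 and uses only elementary calculus. Section 5 shows that the same formula realizes every $C^\infty$ graph $x=s(y)$, $y>0$, with $|s|\le1$. We do not address the conjecture on self-concordant barriers made in [7, Section 7].

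## 2. Background

Given a convex function $F:\mathbb R^2\to\mathbb R$ and a number $a\ge0$, consider the problem

$$
\begin{array}{ll}\text{minimize} & F(x,y)+ay\\ \text{subject to} & y\ge0.\end{array}\tag{1}
$$

The term $ay$ serves only to switch strict complementarity on or off. A penalty function $p:\mathbb R\to\mathbb R\cup\{+\infty\}$ and a parameter $\mu>0$ give the penalized problem

$$
\min_{(x,y)\in\mathbb R^2}\ F(x,y)+ay+\mu\,p(y).\tag{2}
$$

The last two terms do not involve $x$. Hence, whatever $p$ is, if (2) attains a finite minimum at height $y$, its minimizers at that height form the set $\chi(y)\times\{y\}$, where

$$
\chi(y)=\operatorname*{argmin}_{x\in\mathbb R}F(x,y).
$$

As in [7], we call the map $y>0\mapsto\chi(y)$ the *central path*. It depends neither on $p$ nor on $a$.

We shall also check that barriers really traverse this path as $\mu\downarrow0$. By a *barrier on* $(0,b)$, where $0<b\le\infty$, we mean a convex penalty function that is finite and differentiable on $(0,b)$, with $p'<0$ there and $p'(y)\to-\infty$ as $y\downarrow0$. The usual choices $-\log y$ and $1/y$ are barriers on $(0,\infty)$.

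We denote by $\theta$ the standard $C^\infty$ function equal to $e^{-1/t}$ for $t>0$ and to $0$ for $t\le0$. A subscript $y$ indicates a partial derivative.

## 3. Making a square convex

The mechanism can be seen on a polynomial.

*Example 1.* The function $\frac12(xy)^2$ vanishes on a cross and is not convex. Adding $\frac32y^2$ does not change its minimizers in $x$. The second derivative of the sum in the direction $(\xi,\eta)$ is

$$
(y\xi+2x\eta)^2+3(1-x^2)\eta^2,
$$

so the sum is convex on the strip $|x|\le1$. □

For the general case, let $u,v:\mathbb R\to\mathbb R$ be $C^\infty$ functions such that

$$
|v(y)|\le|u(y)|\le1\qquad\text{for all }y\in\mathbb R.\tag{3}
$$

The part of $\frac32y^2$ is played by the function $\psi$ defined by

$$
\psi(0)=\psi'(0)=0,\qquad \psi''=36\sum_{j=0}^{2}\Big((u^{(j)})^2+(v^{(j)})^2\Big).\tag{4}
$$

It is convex and of class $C^\infty$. To work on the whole plane, we replace $x$ by a bounded function $\tau(x)$.

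**Lemma 1.** *Let $u,v,\tau$ be of class $C^\infty$, with (3) and $|\tau|\le2$. Set $g(x,y)=u(y)\tau(x)-v(y)$ and $G(x,y)=\frac12g(x,y)^2+\psi(y)$. Then, at every point and for every $h=(\xi,\eta)$,*

$$
h^\top\nabla^2G\,h\ \ge\ g\,u\,\tau''\,\xi^2.
$$

*Proof.* Fix the point. Since $|g|\le3|u|$, there is a number $\lambda\in[-3,3]$ such that $g=\lambda u$ at this point. The first two derivatives of $g$ in the direction $h$ are

$$
\dot g=u\tau'\xi+g_y\eta,\qquad \ddot g=u\tau''\xi^2+2u'\tau'\xi\eta+g_{yy}\eta^2.
$$

The mixed term of $g\ddot g$ is therefore

$$
2gu'\tau'\xi\eta=2\lambda u'\eta\,(u\tau'\xi)=2\lambda u'\eta\,(\dot g-g_y\eta).
$$

Completing the square in $h^\top\nabla^2G\,h=\dot g^2+g\ddot g+\psi''\eta^2$, we get

$$
h^\top\nabla^2G\,h=(\dot g+\lambda u'\eta)^2+gu\tau''\xi^2+\big[\psi''+gg_{yy}-2\lambda u'g_y-(\lambda u')^2\big]\eta^2.
$$

Write $\psi''=36m^2$ with $m\ge0$. By (4), $u$, $v$ and their first two derivatives are at most $m$ in absolute value at the point. So each of $|g|$, $|g_y|$, $|g_{yy}|$ and $|\lambda u'|$ is at most $3m$, and the bracket is at least $(36-9-18-9)m^2=0$. □

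It remains to choose $\tau$ and to compensate for $\tau''$. The $C^\infty$ function $\rho(t)=t\,\theta(t)$ vanishes for $t\le0$. For $t>0$ it satisfies

$$
\rho(t)>0,\qquad\rho''(t)=t^{-3}e^{-1/t}>0,\qquad 0\le t-\rho(t)=t(1-e^{-1/t})\le1.
$$

Define

$$
\tau(x)=x-\rho(x-1)+\rho(-x-1),\qquad \varphi(x)=\rho(x-1)+\rho(-x-1).
$$

The function $\tau$ is odd, and $1\le\tau(x)\le2$ for $x\ge1$. Thus

$$
\begin{cases}
|\tau|\le2\ \text{ and }\ |\tau''|\le\varphi''&\text{on }\mathbb R,\\
\tau(x)=x\ \text{ and }\ \varphi(x)=0&\text{if }|x|\le1,\\
\varphi(x)>0&\text{if }|x|>1.
\end{cases}\tag{5}
$$

Our objective function is

$$
\boxed{\,F(x,y)=\tfrac12\big(u(y)\tau(x)-v(y)\big)^2+3\varphi(x)+\psi(y).\,}\tag{6}
$$

**Lemma 2.** *If $u,v$ are of class $C^\infty$ and satisfy (3), then $F$ is convex and of class $C^\infty$ on $\mathbb R^2$. For every $y$,*

$$
\min_{x\in\mathbb R}F(x,y)=\psi(y)\qquad\text{and}\qquad\chi(y)=\{x\in[-1,1]\mid u(y)\,x=v(y)\}.\tag{7}
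$$

*Proof.* Every function appearing in (6) is $C^\infty$. Since $F=G+3\varphi$ and $|gu|\le3$, Lemma 1 and (5) give

$$
h^\top\nabla^2F\,h\ \ge\ 3\,(\varphi''-|\tau''|)\,\xi^2\ \ge\ 0.
$$

The first two terms of (6) are nonnegative. By (5), they both vanish exactly when $|x|\le1$ and $u(y)x=v(y)$. Such an $x$ exists because $|v(y)|\le|u(y)|$. This proves (7). □

## 4. Two examples of class $C^\infty$

In both examples $F$ is given by (6), and $u(y)=v(y)=0$ for $y\le0$.

*Example 2 (antenna).* For $y>0$, take

$$
u(y)=e^{-1/y}\sin(\pi\log_2y),\qquad v(y)=0.
$$

*Example 3 (zig-zag).* For $y>0$, take

$$
u(y)=e^{-1/y},\qquad v(y)=-e^{-1/y}\cos(\pi\log_2y).
$$

**Lemma 3.** *In both examples, $u$ and $v$ satisfy (3) and are of class $C^\infty$ on $\mathbb R$.*

*Proof.* Condition (3) is clear. Consider the functions that vanish for $y\le0$ and have the form

$$
e^{-1/y}\,P\big(1/y,\ \cos(\pi\log_2y),\ \sin(\pi\log_2y)\big)
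$$

for $y>0$, with $P$ a polynomial. Each is $o(y)$ at $0$, so it is differentiable there with derivative $0$. By the chain rule, its derivative on $\mathbb R$ is then a function of the same kind. Hence all these functions, $u$ and $v$ included, are $C^\infty$. □

We can now state and prove the main result of [7].

**Theorem 1.** *Let $F$ be the function of Example 2 or Example 3, and let $a\ge0$.*

*(i) $F$ is convex and of class $C^\infty$ on $\mathbb R^2$, and it vanishes on $[-1,1]\times(-\infty,0]$.*

*(ii) In Example 2, $\chi(2^{-k})=[-1,1]$ for every integer $k$, and $\chi(y)=\{0\}$ for all other $y>0$.*

*(iii) In Example 3, $\chi(y)=\{-\cos(\pi\log_2y)\}$ for all $y>0$. The path is a $C^\infty$ curve through the points $((-1)^{k+1},2^{-k})$. It has infinite variation on every interval $(0,\varepsilon)$ and no limit as $y\downarrow0$.*

*(iv) The solution set of (1) is $[-1,1]\times\{0\}$. Strict complementarity holds if and only if $a>0$.*

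*(v) For every barrier $p$ on $(0,b)$, there is an increasing homeomorphism $y\mapsto\mu(y)$ from $(0,b)$ onto an interval $(0,\bar\mu)$, $\bar\mu\le\infty$, such that the solution set of (2) with parameter $\mu(y)$ is $\chi(y)\times\{y\}$.*

*Proof.* Lemmas 2 and 3 give convexity and smoothness. For $y\le0$ we have $u=v=\psi=0$, so $F(x,y)=3\varphi(x)$. This proves (i).

For $y>0$, the equation in (7) reads $x\sin(\pi\log_2y)=0$ in Example 2, and $x=-\cos(\pi\log_2y)$ in Example 3. The latter function has variation 2 on each interval $[2^{-k-1},2^{-k}]$. This proves (ii) and (iii).

Next, $\psi''\ge36u^2$, and $u$ vanishes identically on no open subinterval of $(0,\infty)$. So $\psi'$ is strictly increasing on $[0,\infty)$, and $F(x,y)\ge\psi(y)>0$ for $y>0$. Together with $F(x,0)=3\varphi(x)$, this identifies the solution set of (1). On that set the nonnegative function $F$ vanishes, so $\nabla F=0$ and the multiplier of the constraint is $a$. This proves (iv).

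Finally, for $y\in(0,b)$ set

$$
\mu(y)=\frac{a+\psi'(y)}{-p'(y)}.
$$

The numerator is positive, continuous and strictly increasing. The denominator is positive, continuous and nonincreasing, and tends to $+\infty$ as $y\downarrow0$. So $\mu$ is a homeomorphism as stated. The convex function $t\mapsto\psi(t)+at+\mu(y)p(t)$ is stationary at $y$ and strictly convex near $y$, hence has $y$ as its only minimizer. Now (v) follows from (7). □

### *Additional notes*

The proof is complete. We record how two side features of the examples in [7] carry over.

*Width of the flat region.* The functions of [7] vanish on $[-\frac32,\frac32]\times[-\frac12,0]$, and their smooth zig-zag reaches $1<|x|\le\frac32$ at the heights $2^{-k}$. In Example 3, the function $F(2x/3,y)$ has both properties.

For Example 2, choose a $C^\infty$ function $\sigma$ with $|\sigma|\le2$, equal to $\varphi$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Let $\psi_0$ be given by (4) for the pair $(\theta,0)$, and set

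$$
H(x,y)=\tfrac12\theta(y)^2\sigma(x)^2+\psi_0(y)+C\varphi(2x/3).
$$

The product $\sigma\sigma''$ can be negative only for $2\le|x|\le3$, where $\varphi''(2x/3)$ has a positive minimum. By Lemma 1, $H$ is convex for large $C>0$. For $y>0$ its minimizers in $x$ form $[-1,1]$. Hence $F(2x/3,y)+H(x,y)$ has exactly the antenna of Theorem 1(ii), and it vanishes on $[-\frac32,\frac32]\times(-\infty,0]$.

*Lack of self-concordance.* As in [7, Lemma 18], no penalized function in (2) built from Example 2 or 3 is self-concordant on $y>0$. Indeed, the definition of self-concordance [12], applied in the direction $(1,0)$, would give $|\partial_x^3F|\le K(\partial_x^2F)^{3/2}$ for some constant $K$. Setting $x=1+t$ with $t>0$ and letting $y\downarrow0$, we would obtain

$$
|t^{-5}-3t^{-4}|\,e^{-1/t}\le\sqrt3\,K\,t^{-9/2}e^{-3/(2t)},
$$

which fails for small $t$.

## 5. Examples with a prescribed path

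Neither the heights $2^{-k}$ nor the cosine are essential, and the two shapes can be combined.

**Theorem 2.** *Let $s:(0,\infty)\to[-1,1]$ be of class $C^\infty$, and let $Z$ be a relatively closed subset of $(0,\infty)$ with empty interior. There is a function $F$ with properties (i), (iv) and (v) of Theorem 1 such that, for $y>0$,*

$$
\chi(y)=\begin{cases}[-1,1]&\text{if }y\in Z,\\ \{s(y)\}&\text{otherwise.}\end{cases}
$$

*Proof.* We use the usual construction of a smooth function with a given zero set. Let $U=(0,\infty)\setminus Z$. Choose nonnegative $C^\infty$ functions $\beta_1,\beta_2,\dots$ with compact supports in $U$, such that the sets $\{\beta_j>0\}$ cover $U$. Extend $\beta_js$ by zero to $\mathbb R$. After multiplying $\beta_j$ by a small positive constant, we may assume that $\beta_j$, $\beta_js$ and their derivatives up to order $j$ are bounded by $2^{-j}$.

Then $u=\sum_j\beta_j$ and $v=\sum_j\beta_js$ are $C^\infty$ on $\mathbb R$. They vanish outside $U$, and on $U$ we have $0<u\le1$ and $v=us$. So (3) holds, and Lemma 2 gives the stated path. The proofs of (i), (iv) and (v) apply unchanged, because $u=v=0$ for $y\le0$ and $U$ is dense in $(0,\infty)$. □

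## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
2. Adjiman, C.S., Dallwig, S., Floudas, C.A., Neumaier, A.: A global optimization method, αBB, for general twice-differentiable constrained NLPs. I. Theoretical advances. Comput. Chem. Eng. **22**, 1137–1158 (1998)
3. Ancona, A.: Ombres. Convexité, régularité et sous-harmonicité. Ark. Mat. **33**, 1–44 (1995)
4. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999 (2020)
5. Daniilidis, A., Haddou, M., Ley, O.: A convex function satisfying the Łojasiewicz inequality but failing the gradient conjecture both at zero and infinity. arXiv:2102.05342 (2021)
6. Fiacco, A.V., McCormick, G.P.: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York, 1968
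7. Gilbert, J.C., Gonzaga, C.C., Karas, E.: Examples of ill-behaved central paths in convex optimization. Math. Program. **103**, 63–94 (2005)
8. Indrei, E., Nurbekyan, L.: Regularity of shadows and the geometry of the singular set associated to a Monge-Ampère equation. arXiv:1311.5865 (2013)
9. Kiselman, C.O.: How smooth is the shadow of a smooth convex body? J. London Math. Soc. (2) **33**, 101–109 (1986)
10. Megiddo, N.: Pathways to the optimal set in linear programming. In: Megiddo, N. (ed.), Progress in Mathematical Programming, Springer, New York, 1989, pp. 131–158
11. Monteiro, R.D.C., Zhou, F.: On the existence and convergence of the central path for convex programming and some duality results. Comput. Optim. Appl. **10**, 51–77 (1998)
12. Nesterov, Y.E., Nemirovskii, A.S.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia, 1994
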